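\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\ran}{\mathsf{ran}}
\newcommand{\evc}{\mathsf{eVC}}
\newcommand{\pvc}{\mathsf{pVC}}
\newcommand{\svc}{\mathsf{sVC}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\title{One extra dimension, to the last labeling:\\
the price of proper computable PAC learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Delle Rose, Kozachinskiy, Rojas and Steifer (COLT 2023) showed that a class of effective VC dimension $k$ can be enlarged to a class of VC dimension at most $k+1$ that is properly CPAC learnable, that is, has a total computable proper PAC learner. We determine how far this bound can be lowered. For each $k\ge2$, we construct a decidable class of effective VC dimension $k$ whose every properly CPAC learnable superclass realizes, for every $n$, at least $\sum_{i\le k+1}\binom ni$ labelings of some $n$ points. This is exactly the Sauer--Shelah bound in dimension $k+1$, so in the worst case the known construction cannot be improved by a single labeling. For $k\le1$, no extra dimension is needed. For $k\ge2$, an oracle makes some saving possible for all classes of effective VC dimension $k$ if and only if it computes the halting problem, and for all decidable ones if and only if it has PA degree. Lastly, for each $k\ge2$ we give a properly CPAC learnable class of VC dimension $k$ that has to be enlarged to dimension $k+1$ before a computable proper learner can have computably bounded sample complexity.
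\end{abstract}

\section{Introduction}

A class of binary hypotheses can be learned from random examples precisely when its VC dimension is finite. In that case it can also be learned \emph{properly}, by returning a member of the class that fits the sample best \citep{vc1971,blumer1989}. Both statements treat the learner as an arbitrary function. \citet{agarwal2020} asked what remains of them when the learner has to be an algorithm, and called the resulting model computable PAC (CPAC) learning. Neither statement survives. Some classes of finite VC dimension have no computable learner \citep{sterkenburg2022}, and some classes have a computable learner but no proper one \citep{agarwal2020}.

\citet{dellerose2023} found replacements for both. They introduced the \emph{effective VC dimension}, the least $k$ such that an algorithm can name an unrealized labeling of any $k+1$ given points, and proved that its finiteness characterizes CPAC learnability. They also proved, as conjectured by \citet{agarwal2021}, that properness can always be restored by enlarging the class. Their proof turns a class of effective VC dimension $k$ into a properly learnable superclass of VC dimension at most $k+1$.

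The extra unit has a simple source. An algorithm cannot tell which finite sequences of labels extend to a hypothesis, so the construction admits all plausible sequences and pads them with zeros. This padding ignores the structure of the class, and it can raise the number of labelings of $n$ points from order $n^k$ to order $n^{k+1}$. One might expect a more careful padding to do better.

\paragraph{Main results.}
We show that a better padding exists for $k\le1$, where the extra dimension can be removed altogether, and that for $k\ge2$ nothing can be gained in the worst case. For each $k\ge2$ we construct a decidable class of effective VC dimension $k$ with the following property. The hypotheses output by any total computable learner for the class realize, for every $n$, as many labelings of some $n$ points as a class of VC dimension $k+1$ possibly can. The class itself realizes at most $n+1$ labelings of any $n$ points.

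We then measure how much uncomputability it takes to do better when $k\ge2$. Saving one labeling at one value of $n$ turns out to be as hard as saving the whole dimension. Doing either for all classes of effective VC dimension $k$ requires the halting problem, and doing either for all decidable ones requires an oracle of PA degree. In both cases these oracles suffice.

Our last result concerns another theorem of \citet{dellerose2023}: the sample complexity of proper computable learners need not have a computable bound. We show that, for every $k\ge2$, this can hold for a properly CPAC learnable class of VC dimension $k$ and persist in all its superclasses of the same dimension.

\paragraph{Organization of the paper.}
Section~\ref{sec:prel} fixes the terminology. Section~\ref{sec:cpac} reviews earlier work and states our results. The remaining sections contain the proofs.

\section{Preliminaries}\label{sec:prel}

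\subsection{Notation}
We write $\N=\{0,1,\dots\}$, $[n]=\{1,\dots,n\}$ and
\[\Phi_d(n)=\sum_{i=0}^d\binom ni .\]
A \emph{labeling} is a function from a finite set to $\{0,1\}$. The \emph{support} of a $\{0,1\}$-valued function is the set of points where it equals $1$.

Let $\varphi_e$ be the $e$th partial computable function. The set $K_0=\{e:\varphi_e(e)=0\}$ is enumerable and Turing equivalent to the halting problem. A total function $g\colon\N\to\N$ is \emph{diagonally noncomputable} (DNC) if $g(e)\ne\varphi_e(e)$ whenever $\varphi_e(e)$ is defined. No such function is computable. An oracle has \emph{PA degree} if it computes a $\{0,1\}$-valued DNC function. We use two standard facts. An oracle that computes a DNC function bounded by a constant has PA degree \citep{jockusch1989}. An oracle of PA degree computes a member of every nonempty $\Pi^0_1$ class, that is, of every nonempty subset of $\{0,1\}^\N$ defined by an enumerable list of forbidden labelings \citep{js1972}.

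\subsection{Classical PAC learning}
A \emph{hypothesis class} is a nonempty set $\cH\subseteq\{0,1\}^\N$. It \emph{realizes} a labeling if one of its members extends that labeling, and it \emph{shatters} a finite set if it realizes all labelings of the set. Its \emph{VC dimension} is the supremum of the sizes of shattered sets. Its \emph{growth function} $\Pi_\cH(n)$ is the largest number of labelings of an $n$-element set that it realizes.

A \emph{sample} is a finite sequence $S$ of pairs from $\N\times\{0,1\}$. A \emph{learner} $A$ assigns a function $A(S)\in\{0,1\}^\N$ to every sample, and $\ran(A)$ denotes the class of all its outputs. The learner is \emph{proper} for $\cH$ if $\ran(A)\subseteq\cH$. For a distribution $D$ on $\N\times\{0,1\}$, put $L_D(h)=\Pr_{(x,y)\sim D}[h(x)\ne y]$. Let $L_S(h)$ be the fraction of the pairs $(x,y)$ in $S$ with $h(x)\ne y$.

\begin{definition}\label{def:pac}
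A learner $A$ \textbf{PAC learns} $\cH$ if for each integer $a\ge1$ there is $m_a$ such that
\[\Pr_{S\sim D^m}\Big[L_D(A(S))\le\inf_{h\in\cH}L_D(h)+1/a\Big]\ge1-1/a\]
for all $D$ and all $m\ge m_a$. The least such $m_a$, as a function of $a$, is the \textbf{sample complexity} of $A$.
\end{definition}

A learner that PAC learns a class also PAC learns each of its subclasses. An \emph{empirical risk minimizer} (ERM) for $\cH$ is a proper learner whose output minimizes $L_S$ over $\cH$ for every $S$.

\begin{theorem}[\citealp{vc1971,sauer1972,shelah1972,blumer1989}]\label{thm:classical}
If $\cH$ has VC dimension at most $d<\infty$, then $\Pi_\cH(n)\le\Phi_d(n)$ for all $n$, and every ERM for $\cH$ PAC learns $\cH$.
\end{theorem}

\section{Properly learnable superclasses: previous results and our contribution}\label{sec:cpac}

A learner $A$ is \emph{computable} if $(S,x)\mapsto A(S)(x)$ is a total computable function. Computability relative to an oracle is defined in the same way. As in \citet{dellerose2023}, learners must therefore be defined on all samples, including those that no hypothesis fits.

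\begin{definition}[\citealp{agarwal2020,sterkenburg2022}]
A class is \textbf{CPAC learnable} if some computable learner PAC learns it, and \textbf{properly CPAC learnable} if this learner can be chosen proper. It is \textbf{properly SCPAC learnable} if this proper learner can, in addition, be chosen with sample complexity bounded by a total computable function.
\end{definition}

We call a class \emph{decidable} if all its members have finite support and an algorithm can tell whether a given finite set is the support of a member. A class is \emph{recursively enumerably representable} (RER) if it consists of the functions computed by an enumerable set of total programs. Decidable classes are RER.

\begin{theorem}[\citealp{sterkenburg2022}]\label{thm:sterk}
The properly SCPAC learnable classes are exactly the classes of finite VC dimension with a computable ERM.
\end{theorem}

The next two notions come from \citet{dellerose2023}. A \emph{$k$-witness} for $\cH$ assigns to each $(k+1)$-element subset of $\N$ a labeling of it that $\cH$ does not realize. The \emph{effective VC dimension} $\evc(\cH)$ is the least $k$ for which $\cH$ has a computable $k$-witness, or $\infty$ if there is none. A proper learner $A$ is an \emph{asymptotic ERM} if $L_S(A(S))\le\min_{h\in\cH}L_S(h)+\varepsilon_{|S|}$ for all $S$, where $\varepsilon_m\to0$. The sequence $\varepsilon_m$ need not be computable.

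\begin{theorem}[\citealp{dellerose2023}]\label{thm:dkrs}
Let $\cH$ be a hypothesis class.
\begin{itemize}
\item[(a)] $\cH$ is CPAC learnable if and only if $\evc(\cH)<\infty$.
\item[(b)] If $\evc(\cH)=k<\infty$, then $\cH$ has a properly SCPAC learnable superclass of VC dimension at most $k+1$.\footnote{The bound $k+1$ is established in the proof of their Theorem~3, in the numbering of the arXiv version.}
\item[(c)] $\cH$ is properly CPAC learnable exactly when it has both finite VC dimension and a computable asymptotic ERM.
\end{itemize}
\end{theorem}

We will repeatedly pass from learners to sets of labelings and back, using two elementary observations. Versions of both appear in the works just cited; see also \citet{kk2025}.

\begin{lemma}\label{lem:test}
Let $A$ be an $O$-computable learner that PAC learns $\cH$, and let $s\ge1$. There is an $O$-computable test on labelings of at most $s$ points that accepts every labeling realized by $\cH$ and accepts only labelings realized by $\ran(A)$.
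\end{lemma}
\begin{proof}
Fix $m=m_{s+1}$ as in Definition~\ref{def:pac}. Accept the empty labeling. Accept a nonempty labeling $\tau$ if $A(S)$ extends $\tau$ for at least one of the finitely many samples $S$ of size $m$ made of pairs $(x,\tau(x))$. Suppose that $\cH$ realizes $\tau$, and let $D$ be uniform on these pairs. With positive probability $L_D(A(S))\le1/(s+1)$, and then $A(S)$ extends $\tau$.
\end{proof}

A \emph{pruned tree} is a nonempty prefix-closed set $T$ of binary words in which every word has a one-letter extension. We write $[T]$ for the class of those $h\in\{0,1\}^\N$ whose prefixes all lie in $T$.

\begin{lemma}\label{lem:tree}
If a pruned tree $T$ is $O$-computable, then $[T]$ has an $O$-computable ERM.
\end{lemma}
\begin{proof}
Let $M$ be the largest point of the sample. Among the words of length $M+1$ in $T$, pick the first one of least error. Continue it forever, always taking the least letter that keeps it in $T$.
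\end{proof}

Let $\pvc(\cH)$ be the least VC dimension of a properly CPAC learnable superclass of $\cH$, and let $\svc(\cH)$ be the least VC dimension of a properly SCPAC learnable one. Then
\begin{equation}\label{eq:chain}
\evc(\cH)\le\pvc(\cH)\le\svc(\cH)\le\evc(\cH)+1 .
\end{equation}
The last inequality is Theorem~\ref{thm:dkrs}(b). For the first one, apply Lemma~\ref{lem:test} with $s=d+1$ to a computable proper learner of a superclass of VC dimension $d$. The test rejects some labeling of any $d+1$ points, which gives a computable $d$-witness.

\citet{kk2025} proved that the two VC dimensions coincide for classes with a computable ERM, which gives $\evc(\cH)\le\svc(\cH)$. They also showed that in general the effective dimension can take any value above the ordinary one. We know of no earlier lower bound on superclasses beyond the effective VC dimension. This leaves the question:
\begin{center}
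\emph{does a properly learnable superclass really need the extra dimension,\\ and if so, how much of it?}
\end{center}

\subsection{Statements of our results}

Our main theorem says that, from dimension two on, all of it can be needed.

\begin{theorem}\label{thm:main}
For every $k\ge2$ there is a decidable class $\cH$, whose members have pairwise disjoint supports, such that $\evc(\cH)=k$ and every computable learner $A$ that PAC learns $\cH$ satisfies
\[\Pi_{\ran(A)}(n)\ge\Phi_{k+1}(n)\qquad\text{for all }n.\]
In particular, every properly CPAC learnable superclass of $\cH$ has growth function at least $\Phi_{k+1}$, and hence VC dimension at least $k+1$.
\end{theorem}
\begin{proof}
Section~\ref{sec:main}.
\end{proof}

By Theorem~\ref{thm:classical}, the superclass from Theorem~\ref{thm:dkrs}(b) has growth function at most $\Phi_{k+1}$. So for this class $\cH$ it is optimal at every $n$ simultaneously.

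The heart of the proof is a finite statement about partial functions with nested domains.

\begin{definition}
A \textbf{staircase} with $n$ levels consists of a finite set of \textbf{columns} $C=C_1\sqcup\dots\sqcup C_n$ and a finite set of \textbf{rows}. A row of \textbf{height} $i\in\{0,\dots,n\}$ is a labeling of $C_1\cup\dots\cup C_i$. The staircase \textbf{shatters} $Z\subseteq C$ if every labeling of $Z$ is the restriction of a row defined on all of $Z$. A \textbf{completion} is a set of labelings of $C$ that contains an extension of every row.
\end{definition}

\begin{proposition}\label{prop:stair}
For all $k\ge2$ and $n\ge k+1$, there is a staircase with $n$ levels such that:
\begin{itemize}
\item[(i)] it contains the zero row of height $n$ and shatters no $k+1$ columns;
\item[(ii)] each of its completions realizes at least $\Phi_{k+1}(n)$ labelings of some $n$ columns.
\end{itemize}
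\end{proposition}
\begin{proof}
Section~\ref{sec:stair}.
\end{proof}

Staircases are a special kind of partial concept class. For general partial classes, \citet{ahhm2021} showed that completing a class of VC dimension $1$ can require unbounded VC dimension; see also \citet{chhh2023} and \citet{bkt2026}. This cannot happen for staircases, where padding with zeros adds at most one to the dimension. Our proof shares an idea with that of \citet{bkt2026}: a completion is viewed as a coloring of the missing entries, and copies of a local pattern are placed on a sparse system that defeats every coloring. They obtain their system from the girth Ramsey theorem. Ours has to keep the domains nested and the dimension at exactly $k$, and we obtain it by the deletion method of \citet{eh1966}.

The obstacle in Theorem~\ref{thm:main} is purely computational, and its strength can be measured exactly.

\begin{theorem}\label{thm:oracle}
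For every $k\ge2$ and every oracle $O$, the following are equivalent:
\begin{itemize}
\item[(a)] $O$ computes the halting problem;
\item[(b)] every class $\cH$ with $\evc(\cH)=k$ has a superclass of VC dimension at most $k$ with an $O$-computable ERM;
\item[(c)] every class $\cH$ with $\evc(\cH)=k$ is PAC learned by an $O$-computable learner $A$ such that $\Pi_{\ran(A)}(n)<\Phi_{k+1}(n)$ for at least one $n$.
\end{itemize}
If (b) and (c) are restricted to decidable classes $\cH$, then each of them holds if and only if $O$ has PA degree.
\end{theorem}
\begin{proof}
Section~\ref{sec:main}.
\end{proof}

The assumption $k\ge2$ cannot be dropped from either theorem.

\begin{theorem}\label{thm:one}
If $\evc(\cH)=k\le1$, then $\cH$ has a properly SCPAC learnable superclass of VC dimension $k$.
\end{theorem}
\begin{proof}
Section~\ref{sec:one}.
\end{proof}

In Theorem~\ref{thm:main}, the extra dimension is spent on the first inequality of \eqref{eq:chain}. It can also be spent on the second one. \citet{dellerose2023} constructed a decidable class that is properly CPAC learnable and not properly SCPAC learnable. We give a separation that survives every enlargement preserving the VC dimension.

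\begin{theorem}\label{thm:strong}
For every $k\ge2$ there is a properly CPAC learnable RER class of VC dimension $k$ whose properly SCPAC learnable superclasses all have VC dimension at least $k+1$.
\end{theorem}
\begin{proof}
Section~\ref{sec:strong}.
\end{proof}

Thus all three possibilities allowed by \eqref{eq:chain} occur for each $k\ge2$, and only one occurs for $k\le1$ (Table~\ref{tab}).

\begin{table}[ht]
\centering
\begin{tabular}{c|l|l}
$(\evc,\pvc,\svc)$ & $k\le1$ & $k\ge2$\\ \hline
$(k,\,k,\,k)$ & always (Theorem~\ref{thm:one}) & occurs (all supports of size at most $k$)\\
$(k,\,k,\,k+1)$ & never & occurs (Theorem~\ref{thm:strong})\\
$(k,\,k+1,\,k+1)$ & never & occurs (Theorem~\ref{thm:main})
\end{tabular}
\caption{The possible dimensions of a CPAC learnable class and of its best superclasses.}\label{tab}
\end{table}

\begin{remark}
Totality of the learner is essential in Theorem~\ref{thm:main}. If only realizable samples have to be handled, an RER class of finite VC dimension is learned properly by searching for a consistent hypothesis \citep{agarwal2020}. We do not know whether the class in Theorem~\ref{thm:strong} can be made decidable, or whether its conclusion can be raised to the growth bound of Theorem~\ref{thm:main}.
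\end{remark}

\section{Proof of Proposition~\ref{prop:stair}}\label{sec:stair}

A small example shows the mechanism. Put $a,b,a',b'$ on the first level and $y$ on the second. The rows of height $2$ have as supports all subsets of $\{a,b,y\}$ except $\{a,b\}$, and all subsets of $\{a',b',y\}$ except $\{a',b',y\}$. The only row of height $1$ is identically $1$. No triple is shattered. However, extending the short row by $0$ shatters $\{a,b,y\}$, and extending it by $1$ shatters $\{a',b',y\}$.

To reach $\Phi_{k+1}(n)$, we have to force $\binom n{k+1}$ such unfortunate choices on the same $n$ columns.

\begin{proof}
Let $\cJ$ be the set of $(k+1)$-element subsets of $[n]$, and let $q=|\cJ|=\binom n{k+1}$.

\medskip\noindent\emph{Step 1: the local pattern.}
For $b\in\{0,1\}^n$, let $U_b$ be the set of words $u=u_1\dots u_n$ that obey the following rule at every position $i$:
\begin{equation}\label{eq:rule}
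\text{if at least $k$ of the letters $u_1,\dots,u_{i-1}$ are $1$, then $u_i=b_i$.}
\end{equation}
Associate to $u\in U_b$ the set of positions of its first $k$ ones, or of all its ones if it has fewer than $k$. This is a bijection from $U_b$ to the subsets of $[n]$ of size at most $k$. So $|U_b|=\Phi_k(n)$. Note that $U_b$ contains the zero word.

For $J\in\cJ$ with $\max J=i$, take the word of $U_b$ associated with $J\setminus\{i\}$, and let $v_{b,J}$ be its prefix of length $i-1$. Call a word of length $n$ a \emph{$J$-violation} if it starts with $v_{b,J}$ followed by $1-b_i$. Such a word first fails \eqref{eq:rule} at position $i$, and its first $k$ ones are at $J\setminus\{i\}$. Hence it lies outside $U_b$ and determines $J$. It follows that a set containing $U_b$ and a $J$-violation for every $J\in\cJ$ has size at least
\begin{equation}\label{eq:count}
\Phi_k(n)+q=\Phi_{k+1}(n).
\end{equation}

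\medskip\noindent\emph{Step 2: a sparse family of copies.}
Let $L$ be a large integer, let $N=L^4$, and give each level $C_i$ exactly $N$ columns. A \emph{tag} is a pair $(c,\ell)\in C\times[L]$, and we say that it \emph{sits on} the column $c$. There are $nNL$ tags. A \emph{frame} consists of
\[\text{columns }c_1\in C_1,\dots,c_n\in C_n,\qquad\text{a word }b\in\{0,1\}^n,\qquad\text{numbers }\ell_J\in[L]\quad(J\in\cJ).\]
The \emph{$J$-tag} of the frame is $(c_{\max J},\ell_J)$. A coloring $\chi$ of all tags by $0$ and $1$ \emph{breaks} the frame if, for every $J\in\cJ$, its $J$-tag has color $1-b_{\max J}$. An \emph{$s$-cycle} consists of distinct frames $X_1,\dots,X_s$ and distinct columns $z_1,\dots,z_s$ such that $X_j$ contains $z_j$ and $z_{j+1}$, with indices modulo $s$.

We claim that there is a family of frames with these properties:
\begin{itemize}
\item[(P1)] every coloring breaks some frame;
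\item[(P2)] the $q$ tags of each frame are distinct;
\item[(P3)] two frames have at most one tag in common;
\item[(P4)] there are no $s$-cycles for $s=2,3,4$.
\end{itemize}
Put $\alpha=8n2^q$ and draw $M=\alpha NL$ frames independently and uniformly. Different draws count as different frames.

Fix $\chi$ and condition on the columns of one random frame. Let $p_i$ be the fraction of the tags sitting on $c_i$ that have color $1$, and let $q_i$ be the number of $J\in\cJ$ with $\max J=i$. The frame is broken with probability
\[\prod_{i=1}^n\frac{p_i^{\,q_i}+(1-p_i)^{q_i}}2\ \ge\ \prod_{i=1}^n2^{-q_i}=2^{-q},\]
by convexity (with $0^0=1$). The expected number of broken frames is thus at least $8nNL$. By the Chernoff bound, the probability that $\chi$ breaks at most $4nNL$ frames is at most $e^{-nNL}$. There are $2^{nNL}$ colorings. So with probability greater than $1/2$, every coloring breaks more than $4nNL$ frames.

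Next we count three kinds of \emph{defects}.
\begin{itemize}
\item Frames with a repeated tag. Their expected number is at most $Mq^2/L=\alpha q^2N$.
\item Pairs of frames with two distinct common tags sitting on the same column. Choose two distinct members of $\cJ$ for each frame, all four with the same maximum. The corresponding tags match with probability $1/(NL^2)$. So the expected number of such pairs is at most $M^2q^4/(NL^2)=\alpha^2q^4N$.
\item $s$-cycles with $s\in\{2,3,4\}$. A random frame contains two given distinct columns with probability at most $N^{-2}$. So the expected number of $s$-cycles is at most $M^s(nN)^sN^{-2s}=(\alpha nL)^s\le(\alpha n)^4N$.
\end{itemize}
In total, the expected number of defects is at most $\gamma N$, where $\gamma=\alpha q^2+\alpha^2q^4+3(\alpha n)^4$ does not depend on $L$. By Markov's inequality, there are at most $2\gamma N$ defects with probability at least $1/2$.

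Take $L=\gamma$, fix an outcome in which both events hold, and delete one frame from each defect. Since $4nNL>2\gamma N$, property (P1) survives. Properties (P2) and (P4) hold by construction. So does (P3), because two common tags sitting on different columns would give a $2$-cycle. This proves the claim.

\medskip\noindent\emph{Step 3: the staircase.}
There are two kinds of rows.
\begin{itemize}
\item For each frame $X$, with columns $c_1,\dots,c_n$ and word $b$, and for each $u\in U_b$, there is a row of height $n$ that spells $u$ on $c_1,\dots,c_n$ and is $0$ elsewhere. We say that this row \emph{belongs to} $X$.
\item For each tag $t$ sitting on a column of level $i$, there is a row $r_t$ of height $i-1$. Whenever $t$ is the $J$-tag of a frame with columns $c_1,\dots,c_n$ and word $b$, we put $r_t(c_j)=1$ for those $j<i$ where $v_{b,J}$ has a $1$. All other values of $r_t$ are $0$. We say that $r_t$ \emph{belongs to} every frame that has the tag $t$.
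\end{itemize}
If $t$ is the $J$-tag of $X$ and $i=\max J$, then
\begin{equation}\label{eq:spell}
r_t\text{ spells }v_{b,J}\text{ on the columns }c_1,\dots,c_{i-1}\text{ of }X.
\end{equation}
Indeed, $X$ contributes to $r_t$ only once, by (P2). Any other frame with the tag $t$ contains $c_i$, so by (P4) it contains no other column of $X$. Consequently, every row belonging to $X$ obeys \eqref{eq:rule} along the columns of $X$, as far as it is defined.

To prove (ii), take a completion and choose in it an extension $\bar r_t$ of each $r_t$. Color the tag $t=(c,\ell)$ by $\bar r_t(c)$. By (P1), this coloring breaks some frame $X$. On the columns of $X$, the rows of height $n$ belonging to $X$ spell all of $U_b$. If $t$ is the $J$-tag of $X$, then $\bar r_t$ spells a $J$-violation there, by \eqref{eq:spell}. Now \eqref{eq:count} gives (ii).

\medskip\noindent\emph{Step 4: the dimension.}
The zero row of height $n$ is present, since there is at least one frame. Consider the bipartite graph joining each frame to its columns. By (P4) it has no cycle of length at most $8$. Hence two distinct columns $z,z'$ are joined by at most one path of length at most $4$.

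Suppose that a row equals $1$ at both $z$ and $z'$. If it has height $n$, then it belongs to a frame $X$ containing both columns, which gives the path $z,X,z'$. Otherwise it is $r_t$ for a tag $t$ sitting on a column $c$, and there are frames $X\ni z$ and $X'\ni z'$ with the tag $t$. The column $c$ lies outside the domain of $r_t$, so it differs from $z$ and $z'$. We get the path $z,X,z'$ if $X=X'$, and the path $z,X,c,X',z'$ if not. Uniqueness of the path has two consequences.
\begin{itemize}
\item[(A)] If $z$ and $z'$ lie in a common frame $X$, then every row that equals $1$ at both belongs to $X$.
\item[(B)] If they lie in no common frame, then at most one row equals $1$ at both. Indeed, the path determines $X$ and $X'$, and these determine $t$ by (P3).
\end{itemize}
Assume that a set $Z$ of $k+1\ge3$ columns is shattered. For any two of its elements, at least two rows equal $1$ at both. By (B), any two elements of $Z$ lie in a common frame. Since there are no $2$-cycles or $3$-cycles, the whole of $Z$ lies in one frame $X$. Let $c_i$ be its element of highest level. Label $c_i$ by $1-b_i$, where $b$ is the word of $X$, and label the other $k$ elements by $1$. As $k\ge2$, a row extending this labeling belongs to $X$ by (A). But it fails \eqref{eq:rule} at position $i$, a contradiction. This proves (i).
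\end{proof}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:oracle}}\label{sec:main}

We place copies of the staircases in $\N$ so that each level appears only after a certain computation halts. A learner then has to commit to the short rows without knowing whether the next level will ever appear. As in the proof of Theorem~5 of \citet{dellerose2023}, we work in disjoint blocks and obtain decidability by recording a running time in the support.

Fix $k\ge2$. For $n\ge k+1$, let $F_n$ be a staircase given by Proposition~\ref{prop:stair}. Its properties can be checked by a finite computation, so we can find $F_n$ from $n$ by exhaustive search. Number its rows $1,\dots,R_n$.

\paragraph{The classes.}
A \emph{block} is a tuple $\beta=(e_0,\dots,e_n)$ of natural numbers with $n\ge k+1$. Its \emph{process} runs the computations $\varphi_{e_0}(e_0),\dots,\varphi_{e_n}(e_n)$ one after another, and stops as soon as one of them returns a nonzero value. For $0\le i\le n$, the block \emph{reaches level $i$} if $e_0,\dots,e_{i-1}\in K_0$. The \emph{height} of $\beta$ is the largest level that it reaches. If $\beta$ has height $i$ and $\varphi_{e_i}(e_i)$ is the number of a row $r$ of $F_n$ of height $i$, we say that $\beta$ \emph{selects} $r$.

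Through a computable bijection, identify $\N$ with the set of triples $(\beta,c,s)$, where $\beta=(e_0,\dots,e_n)$ is a block, $c$ is a column of $F_n$ or the symbol $*$, and $s\in\N$. The following points are \emph{active}.
\begin{itemize}
\item If $c$ has level $i$ and $\beta$ reaches level $i$, the point $c_\beta=(\beta,c,s)$, where $s$ is the step of the process at which $\varphi_{e_{i-1}}(e_{i-1})$ returns.
\item If $\beta$ selects a row, the \emph{marker} $(\beta,*,s)$, where $s$ is the step at which the process stops.
\end{itemize}
One can decide whether $(\beta,c,s)$ is active by running the process for $s$ steps. For a row $r$ whose height is at most that of $\beta$, let $r_\beta$ be the labeling $c_\beta\mapsto r(c)$. We define two classes.
\begin{itemize}
\item The class $\cH$ has one hypothesis for each block $\beta$ that selects a row $r$. This hypothesis extends $r_\beta$, equals $1$ at the marker of $\beta$, and is $0$ elsewhere.
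\item The class $\cH'$ has one hypothesis for each block $\beta$ and each row $r$ of the same height as $\beta$. This hypothesis extends $r_\beta$ and is $0$ elsewhere.
\end{itemize}
Members of $\cH$ are supported in different blocks, so their supports are disjoint. The support of a member of $\cH$ can be computed from its marker. To decide whether a finite set is such a support, we look for a marker in it and compare the set with the support computed from that marker. Hence $\cH$ is decidable.

\begin{lemma}\label{lem:witness}
The class $\cH\cup\cH'$ has a computable $k$-witness.
\end{lemma}
\begin{proof}
Take $k+1$ points. If one of them is not active, or two lie in different blocks, output the all-ones labeling. So assume that they are active points of one block $\beta$.

If one of them is the marker, then exactly one hypothesis equals $1$ there, and we can compute it. Output a labeling that equals $1$ at the marker and differs from this hypothesis at another point.

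Otherwise the points are $c_\beta$ for $c$ in a set $Z$ of $k+1$ columns, whose levels are at most the height of $\beta$. On these points, every hypothesis is either zero or agrees with a row defined on all of $Z$. The zero row is such a row too. By Proposition~\ref{prop:stair}(i), some labeling of $Z$ is extended by no row, and we output it.
\end{proof}

\begin{lemma}\label{lem:hard}
Let $A$ be an $O$-computable learner with $\Pi_{\ran(A)}(n)<\Phi_{k+1}(n)$ for some $n$. If $A$ PAC learns $\cH$, then $O$ computes a bounded DNC function. If $A$ PAC learns $\cH'$, then $O$ computes $K_0$.
\end{lemma}
\begin{proof}
If $n\le k$, the assumption says that $\ran(A)$ shatters no $n$ points, so it also holds for $k+1$ in place of $n$. We may therefore fix $n\ge k+1$. We only consider blocks $\beta=(e_0,\dots,e_n)$ of this length.

Apply Lemma~\ref{lem:test} to $A$ and the class that it learns, with $s$ equal to the number of columns of $F_n$. For a block $\beta$ that reaches level $i$, define $\rho_i(\beta)\in\{0,\dots,R_n\}$ as follows. It is $0$ if the test accepts $r_\beta$ for every row $r$ of height $i$. Otherwise it is the number of the first row of height $i$ for which the test rejects. We can compute $\rho_i(\beta)$ with the oracle $O$ whenever $\beta$ reaches level $i$.

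If $\beta$ reaches level $n$, then $\rho_0(\beta),\dots,\rho_n(\beta)$ are not all zero. Otherwise $\ran(A)$ would induce a completion of $F_n$ on the points $c_\beta$, and Proposition~\ref{prop:stair}(ii) would give $\Pi_{\ran(A)}(n)\ge\Phi_{k+1}(n)$. So the following statement is true for $i=n$:
\begin{quote}
$(*_i)$ There are $e_{i+1},\dots,e_n\in\N$ such that, for all $e_0,\dots,e_i\in K_0$, the numbers $\rho_0(\beta),\dots,\rho_i(\beta)$ are not all zero.
\end{quote}
Take the least $i\ge0$ for which $(*_i)$ is true, and fix the corresponding $e_{i+1},\dots,e_n$.

We define an $O$-computable function $g$. Given $e$, put $e_i=e$, and enumerate tuples $e_0,\dots,e_{i-1}\in K_0$ until one is found with
\[\rho_0(\beta)=\dots=\rho_{i-1}(\beta)=0 .\]
For $i=0$ there is nothing to find. For $i\ge1$ the search ends because $(*_{i-1})$ is false. The block $\beta$ that we find reaches level $i$, and we set $g(e)=\rho_i(\beta)$. Thus $g$ is total and bounded by $R_n$. By $(*_i)$,
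\begin{equation}\label{eq:zero}
g(e)=0\quad\Longrightarrow\quad e\notin K_0 .
\end{equation}

Now suppose that $g(e)\ne0$, and let $r$ be the row with this number. It has height $i$, and $r_\beta$ is not realized by the class that $A$ learns.

Assume first that this class is $\cH$. If $\varphi_e(e)$ were equal to $g(e)$, then $\beta$ would have height $i$ and select $r$, so $\cH$ would realize $r_\beta$. Hence $\varphi_e(e)$ is not equal to $g(e)$. Together with \eqref{eq:zero}, this shows that $g$ is DNC.

Assume next that the class is $\cH'$. Then $\beta$ cannot have height $i$. So it reaches level $i+1$, which means that $e\in K_0$. Together with \eqref{eq:zero}, this shows that $K_0=\{e:g(e)\ne0\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Neither a DNC function nor $K_0$ is computable. By Lemma~\ref{lem:hard}, the range of every computable learner that PAC learns $\cH$ or $\cH'$ has growth function at least $\Phi_{k+1}$. A proper learner for a superclass PAC learns the original class, and its range lies in the superclass. So the bound passes to properly CPAC learnable superclasses. Since $\Phi_{k+1}(k+1)=2^{k+1}$, these have VC dimension at least $k+1$. By \eqref{eq:chain}, both classes have effective VC dimension at least $k$, and Lemma~\ref{lem:witness} gives $\evc(\cH)=\evc(\cH')=k$.
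\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
In both versions, (b) implies (c) with $n=k+1$, by Theorem~\ref{thm:classical}. Applying (c) to $\cH'$ and using Lemma~\ref{lem:hard}, we get (a). Applying the restricted version of (c) to $\cH$, we get that $O$ computes a bounded DNC function, and so has PA degree.

It remains to derive (b). Let $\cG$ be a class with a computable $k$-witness $w$. Call a word or a hypothesis \emph{admissible} if it extends none of the labelings output by $w$. Any class of admissible hypotheses has VC dimension at most $k$. By Lemma~\ref{lem:tree}, it suffices to find an $O$-computable pruned tree of admissible words that contains all prefixes of members of $\cG$.

Suppose that $O$ computes the halting problem, and take the tree of prefixes of admissible hypotheses. By K\"onig's lemma, a word lies outside this tree exactly when, for some greater length, none of its extensions of that length is admissible. This condition is enumerable, so $O$ decides it.

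Suppose instead that $\cG$ is decidable and $O$ has PA degree. The prefixes of members of $\cG$ can be enumerated. Hence the trees that we are looking for, identified with their characteristic functions, form a $\Pi^0_1$ class. It is nonempty, because the prefixes of members of $\cG$ form such a tree. Therefore $O$ computes one of them.
\end{proof}

\section{Proof of Theorem~\ref{thm:one}}\label{sec:one}

\begin{proof}
By \eqref{eq:chain}, it is enough to find a properly SCPAC learnable superclass of VC dimension at most $k$. If $k=0$, then $\cH$ consists of one computable function, and we take $\cH$ itself.

Let $k=1$, and let $w$ be a computable $1$-witness. In this proof the positions of a word are numbered from $0$. Let $W_n$ be the set of words of length $n$ that extend none of the labelings output by $w$. This set has VC dimension at most $1$ and contains all prefixes of length $n$ of members of $\cH$. Removing the last letter maps $W_{n+1}$ into $W_n$.

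We construct sets $T_n$ of VC dimension at most $1$, with $W_n\subseteq T_n\subseteq\{0,1\}^n$, such that removing the last letter maps $T_{n+1}$ \emph{onto} $T_n$. We start from $T_0=W_0$. It is enough to show that any such $T_n$ has a suitable successor $T_{n+1}$, since one can then be found by exhaustive search. The union of the $T_n$ is a computable pruned tree. Its class of paths contains $\cH$, has VC dimension at most $1$, and is properly SCPAC learnable by Lemma~\ref{lem:tree} and Theorem~\ref{thm:sterk}.

Write $W=W_{n+1}$. Flipping a fixed set of positions in all words does not change VC dimensions, so we may assume that $W$ contains the zero word. For a set of words $V$, put $V^x=\{u\in V:u(x)=1\}$. If $V$ contains the zero word, then it has VC dimension at most $1$ exactly when any two of the sets $V^x$ are nested or disjoint. This is the familiar tree structure of such classes \citep{bendavid2015}.

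Let
\[I=\{x<n:\ \emptyset\ne W^x\subseteq W^n\}.\]
Define $T=T_{n+1}$ to consist of $W$ and one extension of each $\sigma\in T_n$ that has no extension in $W$. The last letter of this extension is $1$ if and only if $\sigma(x)=1$ for some $x\in I$. Then $W^x=T^x\cap W$ for all $x$, and
\[T^n=W^n\cup\bigcup_{x\in I}T^x .\]
For $x,z<n$, the sets $T^x$ and $T^z$ are nested or disjoint, because $T_n$ has VC dimension at most $1$. It remains to compare $T^n$ with $T^z$ for $z<n$.

\emph{Case 1: $z\in I$.} Then $T^z\subseteq T^n$.

\emph{Case 2: $W^z=\emptyset$.} Then $T^z$ is disjoint from $W^n$ and contains no $T^x$ with $x\in I$. If it meets one of these sets, it lies inside that set, and hence inside $T^n$. Otherwise it is disjoint from $T^n$.

\emph{Case 3: $W^z\not\subseteq W^n$.} Then $T^z$ lies inside no $T^x$ with $x\in I$. So each of these sets is either contained in $T^z$ or disjoint from it. Since $W$ has VC dimension at most $1$, there are two possibilities. If $W^n\subseteq W^z$, then each $T^x$ with $x\in I$ meets $T^z$, and so $T^n\subseteq T^z$. If $W^n\cap W^z=\emptyset$, then no $T^x$ with $x\in I$ is contained in $T^z$, and so $T^n\cap T^z=\emptyset$.

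Hence $T$ has VC dimension at most $1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:strong}}\label{sec:strong}

This time the labeling that cannot be extended has to be well approximated by labelings that can. We therefore spread the obstruction along a long chain, which can be broken at any link by changing a single label.

\begin{proof}
\emph{A finite family.}
Let $t\ge2$. Take columns $y_0,\dots,y_{t+2}$, together with disjoint groups $X_0,\dots,X_{t+2}$ of $k-1$ further columns each. Fix $x_j\in X_j$ and write $Y[a,b]=\{y_a,\dots,y_b\}$. We identify sets with their indicator functions. The family $\cG_t$ consists of the empty set and, for each $0\le j\le t$ and each nonempty $U\subseteq X_j$, the four sets
\begin{equation}\label{eq:four}
U,\qquad U\cup Y[0,j],\qquad U\cup\{x_{j+1}\}\cup Y[j,j+1],\qquad U\cup\{x_{j+2}\}\cup Y[j+1,j+2].
\end{equation}
For $0\le j\le t+1$, put $Q_j=X_j\cup\{y_j,y_{j+1}\}$. This set has $k+1$ elements. We establish three facts.
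\begin{itemize}
\item[(F1)] No member of $\cG_t$ meets $Q_j$ exactly in $\{y_j\}$.
\item[(F2)] For $j<t$, every other subset of $Q_j$ is its intersection with a member of $\cG_t$.
\item[(F3)] The family $\cG_t\cup\{\{y_0\}\}$ shatters no set of $k+1$ columns other than $Q_0$.
\end{itemize}
For (F1), note that a set in \eqref{eq:four} whose last $y$-column is $y_j$ always meets $X_j$. For (F2), the subsets that meet $X_j$ come from \eqref{eq:four} with index $j$. The subsets $\emptyset$, $\{y_j,y_{j+1}\}$ and $\{y_{j+1}\}$ come from the first three sets of \eqref{eq:four} with index $j+1$.

For (F3), let $Z$ be a shattered set of size $k+1$. The $y$-columns of every set in the family form an interval, so $Z$ has at most two $y$-columns. Suppose that $Z$ contains $z\in X_j$ and $z'\in X_l$ with $j<l$. The sets containing both columns are all of the third kind with index $j$, or all of the fourth kind with index $j$. They therefore coincide outside $X_j$. But $Z$ has an element outside $X_j\cup\{z'\}$, and its label is then forced, a contradiction.

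Hence $Z=X_j\cup\{y_a,y_b\}$ for some $j$ and some $a<b$. The $y$-part of a set that meets $X_j$ is one of
\[\emptyset,\qquad Y[0,j],\qquad Y[j-1,j],\qquad Y[j,j+1],\qquad Y[j+1,j+2],\]
and these intervals must shatter $\{y_a,y_b\}$. If $b\le j$, none of them contains $y_a$ without $y_b$. If $a>j$, none contains $y_b$ without $y_a$. If $a\le j<b$, only $Y[j,j+1]$ can contain both. So $Z=Q_j$, and (F1) forces $j=0$.

\medskip\noindent\emph{The class.}
Call the columns $y_1,\dots,y_{t-1}$ \emph{late} and all the others \emph{early}. For each $e\in\N$ we use a copy of $\cG_t$ with $t=e+2$. Identify $\N$ with the set of triples $(e,c,s)$, where $c$ is a column of $\cG_{e+2}$ and $s\in\N$. The triples with first coordinate $e$ form \emph{block $e$}. A triple $(e,c,s)$ is \emph{active} if $c$ is early and $s=0$, or if $c$ is late and $\varphi_e(e)$ returns $0$ in exactly $s$ steps. For a set $G$ of columns, let $h_{e,G}$ be the indicator of the active points $(e,c,s)$ with $c\in G$. These functions are uniformly computable. Our class is the RER class
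\[\cH=\{h_{e,G}:\ e\in\N,\ G\in\cG_{e+2}\}\ \cup\ \{h_{e,\{y_0\}}:\ \varphi_e(e)=1\}.\]

A set shattered by $\cH$ consists of active points of a single block $e$. Hypotheses of other blocks vanish there, just like $h_{e,\emptyset}$. By (F3), a shattered set of size $k+1$ would be the copy of $Q_0$. It contains the late column $y_1$, so $\varphi_e(e)=0$. But then $h_{e,\{y_0\}}$ is not added to the class, and (F1) shows that the set is not shattered. On the other hand, when $\varphi_e(e)=0$, fact (F2) shows that any $k$ points of the copy of $Q_0$ are shattered. So the VC dimension of $\cH$ is exactly $k$.

\medskip\noindent\emph{Proper CPAC learnability.}
By Theorem~\ref{thm:dkrs}(c), we need a computable asymptotic ERM. We use the averaging argument from the proof of Theorem~4 of \citet{dellerose2023}. Given a sample of size $m$, go through the blocks $e$ that it meets. List all $h_{e,G}$ with $G\in\cG_{e+2}$, and list also $h_{e,\{y_0\}}$ if $\varphi_e(e)$ returns $1$ within $m$ steps. Output the first listed hypothesis of least error. This learner is computable and proper.

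Consider an unlisted $h\in\cH$. If it vanishes on the sample, it has the same error as the zero function, which is listed. Otherwise $h=h_{e,\{y_0\}}$, where block $e$ meets the sample and $\varphi_e(e)$ returns $1$ after more than $m$ steps. The late columns of this block have no active points. So for $0\le j<e+2$, the listed hypothesis given by $\{x_j\}\cup Y[0,j]$ differs from $h$ only at the point $(e,x_j,0)$. One of these points makes up at most a $1/(e+2)$ fraction of the sample. The error of our learner thus exceeds the minimum by at most
\[\varepsilon_m=\sup\Big\{\frac1{e+2}:\ \varphi_e(e)\text{ returns $1$ after more than $m$ steps}\Big\}.\]
Each $e$ contributes for only finitely many $m$, so $\varepsilon_m\to0$.

\medskip\noindent\emph{Superclasses.}
Suppose that $\widehat\cH\supseteq\cH$ is properly SCPAC learnable and has VC dimension at most $k$. Let $\sigma_e$ be the labeling of the early active points of block $e$ that equals $1$ only at $(e,y_0,0)$. Put $g(e)=0$ if $\widehat\cH$ realizes $\sigma_e$, and $g(e)=1$ otherwise. By Theorem~\ref{thm:sterk}, the class $\widehat\cH$ has a computable ERM, so $g$ is computable.

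If $\varphi_e(e)=1$, then $\cH$ realizes $\sigma_e$, and $g(e)=0$. Now let $\varphi_e(e)=0$, so that every column has an active point in block $e$. An extension of $\sigma_e$ equals $1$ at $y_0$, equals $0$ at $y_t$, and vanishes on every $X_j$. For some $j<t$, its support therefore meets $Q_j$ exactly in $\{y_j\}$. By (F2), this extension and $\cH$ together shatter the $k+1$ points of $Q_j$. So no extension of $\sigma_e$ lies in $\widehat\cH$, and $g(e)=1$. Thus $g$ is a computable DNC function, which is impossible.
\end{proof}

\end{document}
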